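\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SW}{\operatorname{SW}}
\renewcommand{\mp}{\operatorname{mp}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\vR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}

\title{A Direct Proof of Stability for the Bi-Conditional Periodicity Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistent homology records how long the loops in a point cloud survive as the scale grows.
Krishnamoorthy and Thompson use the longest such lifetime to compare two time series, and their main theorem states that the resulting bi-conditional periodicity score is stable under changes in a series and its frequency.
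We prove this theorem without the stability theorem for persistence diagrams, and without bottleneck or Hausdorff distances.
Once the Vietoris-Rips complexes are built on the set of times, the topological part of the proof is one chain of three inclusions, in the manner of Usher's boundary depth.
The rest is the Mean Value Theorem.
Our constants are smaller than the original ones, and a five-point example shows that the constant for perturbations of the series is optimal.
The same inclusions give stability under principal component analysis.
\end{abstract}

\noindent\textbf{Keywords:} sliding windows, persistent homology, boundary depth

\section{Introduction}\label{sec:intro}

Periodic behavior in a time series can be detected geometrically.
As $t$ varies, the sliding window
\[ \SW_{M,\tau}f(t)=\big(f(t),f(t+\tau),\dots,f(t+M\tau)\big) \]
of a periodic series $f$ traces a closed curve.
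Perea and Harer \cite{PH} measure periodicity by the longest lifetime of a loop in the Vietoris-Rips filtration of these windows, called the maximum persistence.

Krishnamoorthy and Thompson \cite{KT} turn this into a comparison of two series $f$ and $g$.
They embed $f$ with a lag set by the dominant frequency of $g$, embed $g$ with a lag set by that of $f$, and average the two normalized maximum persistences.
The average is the bi-conditional periodicity score, $\score(f,g)$.
Their main theorem \cite[Theorem 15]{KT} bounds $|\score(f,g)-\score(f,h)|$ in terms of $\norm{g-h}_\infty$ and the difference between the dominant periods of $g$ and $h$.
We give a short proof of that bound from the definitions.

\section{Limitations}\label{sec:limitations}

The proof in \cite{KT} passes from windows to Hausdorff distance, then to bottleneck distance, and finally to maximum persistence.
The middle step cites the stability theorem for persistence diagrams.
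That theorem matches all the bars of two barcodes, although the score depends on a single length.

Two other steps need repair.
The proof of \cite[Theorem 13]{KT} treats the endpoints of the two longest bars as lying within the bottleneck distance of each other.
This fails for $\{[1,3),[10,11.9)\}$ and $\{[1,2.9),[10,12)\}$, which are at distance $0.1$.
The proof of \cite[Theorem 14]{KT} sums over only $M$ of the $M+1$ coordinates of a window.
Both theorems are nevertheless true, as we show below.

\section{Related Work}\label{sec:related}

The shortest correct argument that we can assemble from earlier results has the same outline as \cite{KT}.
One cites Vietoris-Rips stability \cite{CSO}, and then the fact that maximum persistence is twice the bottleneck distance to the diagonal (see \cite{PH} and \cite[Lemma 2]{DC}).
Diagram stability also underlies the perturbation bounds for delay embeddings in \cite{PH,TH,KKR} and for dimension reduction in \cite{MKG}.
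On this route the work lies in the cited theorem.
Its proofs construct a matching by box inequalities and interpolation \cite{CEH}, by the structure of submodules and quotients \cite{BL}, or by following persistence pairs along a linear homotopy \cite{ST}.

The idea that replaces the matching comes from symplectic topology.
Usher \cite{U11,U13} defines the \emph{boundary depth} of a filtered chain complex as the least increase in level that suffices to fill every boundary, and proves its Lipschitz continuity without barcodes.
Boundary depth is the length of the longest finite bar \cite[Section 4.2]{PRSZ}.
Our Lemma \ref{lem:main} is this continuity argument in the case where all maps are inclusions, and we claim no novelty for the mechanism.
Bobrowski, Kahle, and Skraba \cite[Section 6.3]{BKS} use a similar chain of inclusions to compare the most persistent \v{C}ech and Vietoris-Rips cycles.

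\section{Contributions and Organization}\label{sec:contributions}

Our contribution is to show that these inclusions are all the topology that the main theorem of \cite{KT} requires.
They give stability under a change of frequency (Theorem \ref{thm:freq}) and under a change of series (Theorem \ref{thm:series}), and the main theorem is the average of the two (Theorem \ref{thm:main}).
We need no stability result from the literature, and the set of times is arbitrary.
We also recover stability under dimension reduction (Corollary \ref{cor:pca}) and show that one of our constants is optimal (Proposition \ref{prop:sharp}).

Section \ref{sec:def} gives the definitions and Section \ref{sec:results} the proofs.
Section \ref{sec:example} contains the extremal example, on which the proofs do not depend.
Section \ref{sec:discussion} discusses the scope of the results.

\section{Definitions}\label{sec:def}

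Fix a nonempty set of times $T\subseteq\vR$, an integer $M\ge1$, and a field of coefficients.
A \emph{cloud} is a family $x=(x_t)_{t\in T}$ of points in a Euclidean space.

\subsection{Persistent Homology}

\begin{definition}[Vietoris-Rips Complex]\label{def:rips}
For $r\ge0$, the simplices of $\cR_r(x)$ are the nonempty finite sets $\sigma\subseteq T$ such that $\norm{x_s-x_t}\le2r$ for all $s,t\in\sigma$.
As in \cite[Definition 1]{KT}, the parameter $r$ is a radius.
\end{definition}

\begin{definition}[Maximum Persistence]\label{def:mp}
A number $L\ge0$ \emph{fills} $x$ if, for every $r\ge0$, every $1$-cycle of $\cR_r(x)$ is a boundary in $\cR_{r+L}(x)$.
The maximum persistence of $x$ is
\[ \mp(x)=\inf\{L\ge0 : L\text{ fills }x\}. \]
\end{definition}

\begin{remark}[Agreement with the Usual Definitions]
The rank of $H_1(\cR_r(x))\to H_1(\cR_{r+L}(x))$ is the number of bars containing both $r$ and $r+L$.
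So $L$ fills $x$ exactly when no bar contains two points at distance $L$.
Hence, whenever there is a barcode, and in particular for finite $T$, the number $\mp(x)$ is the supremum of the lengths of the bars.

Using times as vertices may repeat a point, but this does not affect persistent homology.
Choose one time for each point of the cloud, and let $\rho(t)$ be the time chosen for $x_t$.
If $\sigma$ is a simplex of $\cR_r(x)$, so is $\sigma\cup\rho(\sigma)$.
The straight-line homotopy to $\rho$ therefore deformation retracts $\cR_r(x)$ onto the Vietoris-Rips complex of the set $\{x_t:t\in T\}$, for all $r$ at once.
\end{remark}

\subsection{The Periodicity Scores}

Each time series $f:\vR\to\vR$ comes with a frequency $w_f>0$.
In \cite{KT} this is a maximizer of the Fourier magnitude of $f$, but the stability proofs do not depend on how it is chosen.

\begin{definition}[Conditional and Bi-Conditional Scores \cite{KT}]\label{def:score}
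The lag of a series $g$ is $\tau_g=\frac{1}{w_g(M+1)}$.
Regarding $\SW_{M,\tau_g}f$ as a cloud indexed by $T$, put
\[ \score(f|g)=\frac{\mp(\SW_{M,\tau_g}f)}{\sqrt3},
\qquad
\score(f,g)=\frac{\score(f|g)+\score(g|f)}{2}. \]
\end{definition}

So that their differences make sense, all maximum persistences that we compare are assumed finite.
This is automatic for a bounded cloud, whose complex is a full simplex once $2r$ reaches the diameter.

\section{Theoretical Results}\label{sec:results}

\subsection{Stability of Maximum Persistence}

All of our complexes have the vertex set $T$, so cycles and their fillings pass unchanged from one cloud to another.

\begin{lemma}[Stability of Maximum Persistence]\label{lem:main}
For clouds $x$ and $y$ in the same Euclidean space,
\[ |\mp(x)-\mp(y)|\le2\sup_{t\in T}\norm{x_t-y_t}. \]
\end{lemma}

\begin{proof}
Let $\delta$ be the supremum, which we may assume finite.
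The distances $\norm{x_s-x_t}$ and $\norm{y_s-y_t}$ differ by at most $2\delta$, so for all $r,L\ge0$,
\[ \cR_r(y)\subseteq\cR_{r+\delta}(x)\subseteq\cR_{r+\delta+L}(x)\subseteq\cR_{r+L+2\delta}(y). \]
Suppose $L$ fills $x$.
A $1$-cycle of the first complex lies in the second, so it bounds in the third, and hence in the fourth.
Thus $L+2\delta$ fills $y$, which gives $\mp(y)\le\mp(x)+2\delta$.
Now exchange $x$ and $y$.
\end{proof}

\subsection{Stability Under Changes of Frequency and Series}

Replacing $g$ by $h$ changes the lag in $\score(f|g)$ and the embedded series in $\score(g|f)$.
We apply the lemma once for each change.

\begin{theorem}[Stability Under a Change of Frequency]\label{thm:freq}
Let $f$ be differentiable and let $w_g<w_h$.
There are $t\in T$ and $c_i\in(t+i\tau_h,t+i\tau_g)$, $i=1,\dots,M$, such that
\[ |\score(f|g)-\score(f|h)|\le\frac{4}{\sqrt3}\,\frac{M}{M+1}\left|\frac1{w_g}-\frac1{w_h}\right|\sqrt{\sum_{i=1}^M|f'(c_i)|^2}. \]
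\end{theorem}

\begin{proof}
Put $x=\SW_{M,\tau_g}f$, $y=\SW_{M,\tau_h}f$, and $\Delta=|\mp(x)-\mp(y)|$.
By Lemma \ref{lem:main}, $\sup_t\norm{x_t-y_t}\ge\Delta/2$, so some $t\in T$ satisfies $\Delta\le4\norm{x_t-y_t}$.
Coordinate $0$ of $x_t-y_t$ vanishes.
By the Mean Value Theorem, coordinate $i\ge1$ is
\[ f(t+i\tau_g)-f(t+i\tau_h)=\frac{i}{M+1}\left(\frac1{w_g}-\frac1{w_h}\right)f'(c_i) \]
for some $c_i$ in the stated interval.
Use $i\le M$ to bound $\norm{x_t-y_t}$, and divide by $\sqrt3$.
\end{proof}

If $T$ is compact, for instance finite, the supremum is attained and the same proof gives $2$ in place of $4$.

\begin{theorem}[Stability Under a Change of Series]\label{thm:series}
For any series $f,g,h$,
\[ |\score(g|f)-\score(h|f)|\le\frac{2}{\sqrt3}\sqrt{M+1}\,\norm{g-h}_\infty. \]
\end{theorem}

\begin{proof}
Each of the $M+1$ coordinates of $\SW_{M,\tau_f}g(t)-\SW_{M,\tau_f}h(t)$ has absolute value at most $\norm{g-h}_\infty$.
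Apply Lemma \ref{lem:main}.
\end{proof}

We can now prove the main theorem.
The statement in \cite{KT} leaves $t$ unquantified.
Since its mean value points $c_i$ depend on $t$, we state explicitly that $t$ is chosen together with them.

\begin{theorem}[Stability of the Bi-Conditional Score]\label{thm:main}
Let $f,g,h:\vR\to\vR$ be time series, with $f$ differentiable and $w_g<w_h$.
There are $t\in T$ and $c_i\in(t+i\tau_h,t+i\tau_g)$, $i=1,\dots,M$, such that, writing
\[ F=\left|\frac1{w_g}-\frac1{w_h}\right|\sqrt{\sum_{i=1}^M|f'(c_i)|^2}, \]
we have
\begin{align}
|\score(f,g)-\score(f,h)|
&\le\frac2{\sqrt3}\left(\frac{M}{M+1}\,F+\frac{\sqrt{M+1}}{2}\,\norm{g-h}_\infty\right)\label{eq:ours}\\
&\le\frac2{\sqrt3}\left(\sqrt{\frac{M}{M+1}}\,F+\sqrt M\,\norm{g-h}_\infty\right).\label{eq:KT}
\end{align}
If $w_g=w_h$, the same bounds hold with $F=0$.
\end{theorem}

\begin{proof}
Averaging Theorems \ref{thm:freq} and \ref{thm:series} gives \eqref{eq:ours}.
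If $w_g=w_h$, then $\score(f|g)=\score(f|h)$ and only Theorem \ref{thm:series} is needed.
Inequality \eqref{eq:KT} follows from $\frac{M}{M+1}\le1$ and $M+1\le4M$.
\end{proof}

The score is symmetric, so the two inequalities of \cite[Theorem 15]{KT} are the cases $(f,g,h)=(f_1,f_{21},f_{22})$ and $(f,g,h)=(f_2,f_{11},f_{12})$ of \eqref{eq:KT}.
The same comparison of constants recovers \cite[Theorems 13 and 14]{KT} from Theorems \ref{thm:freq} and \ref{thm:series}.

\subsection{Stability Under Principal Component Analysis}

Let $T$ be finite, and let $x$ be the cloud $\SW_{M,\tau_g}f$ translated to have mean zero.
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S=\sum_t x_tx_t^{\top}$, followed by zeros.
The nonzero ones are those of the centered Gram matrix used in \cite{KT}.
Let $\phi$ be the orthogonal projection onto the span of the first $K\le M+1$ eigenvectors, and put $\score_\phi(f|g)=\mp(\phi\circ x)/\sqrt3$.

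\begin{corollary}[Stability Under Projection]\label{cor:pca}
We have $|\score(f|g)-\score_\phi(f|g)|\le2\sqrt{\lambda_{K+1}/3}$.
\end{corollary}

\begin{proof}
If $x_t\ne\phi(x_t)$, let $u$ be the unit vector in the direction of $x_t-\phi(x_t)$.
It is orthogonal to the first $K$ eigenvectors, so
\[ \norm{x_t-\phi(x_t)}^2=\langle x_t,u\rangle^2\le u^{\top}Su\le\lambda_{K+1}. \]
Apply Lemma \ref{lem:main}.
\end{proof}

This implies the bound $\sqrt{8/3}\,\big(\sum_{i>K}\lambda_i^2\big)^{1/4}$ of \cite[Theorem 17]{KT}.
Averaging over the two conditional scores gives \cite[Corollary 18]{KT}.

\section{An Extremal Example}\label{sec:example}

To attain equality in Lemma \ref{lem:main}, we shorten the edge that creates a loop and lengthen the edge that destroys it.

\begin{proposition}[Optimality of the Series Constant]\label{prop:sharp}
For every $M\ge1$ there are a five-element set $T$ and smooth series $f$ and $g\ne h$, whose frequencies maximize their Fourier magnitudes, such that equality holds in Theorem \ref{thm:series}, and in \eqref{eq:ours} with $F=0$.
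\end{proposition}

\begin{proof}
For $\eta\in\{0,0.01\}$, consider the points
\[ A=(0,10),\quad B=(-5-\eta,4),\quad C=(-4+\eta,0),\quad D=(4-\eta,0),\quad E=(5+\eta,4). \]
For both values of $\eta$, their distances satisfy
\[ BC=DE<AB=AE<CD<BD=CE<BE<AC=AD. \]
At $\eta=0$ the squares of these distances are $17$, $61$, $64$, $97$, $100$, and $116$.

The complex is a forest until $CD$ closes a pentagon.
The edges $BD$ and $CE$ bring in the triangles $BCD$ and $CDE$, and the resulting complex collapses onto the pentagon through those two edges.
When $BE$ enters, the complex becomes the tetrahedron $BCDE$ with the triangle $ABE$ attached along an edge, which is contractible.
The last step gives a full simplex.
The only bar in degree $1$ is therefore $[4-\eta,5+\eta)$, of length $1+2\eta$.

Embed the plane linearly and isometrically in $\vR^{M+1}$, sending $(1,0)$ to $(1,\dots,1)/\sqrt{M+1}$.
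Write $p_{k,i}(\eta)$ for coordinate $i$ of point $k$, where $0\le i\le M$ and $0\le k\le4$.

Any nonzero smooth real function with compact support and integral zero has a positive dominant frequency, since its Fourier magnitude is continuous, even, not identically zero, and vanishes at $0$ and at infinity.
Take such an $f$ supported in $(-\infty,0)$, and put $\tau=\tau_f$ and $T=\{k(M+1)\tau:0\le k\le4\}$.
Choose a smooth $\beta$ supported in $(-\tau/2,\tau/2)$ with $\int\beta=0$ and $\beta(0)=\norm{\beta}_\infty=1$.
The series
\[ g_\eta(t)=\sum_{k=0}^4\sum_{i=0}^M p_{k,i}(\eta)\,\beta\big(t-(k(M+1)+i)\tau\big) \]
has a positive dominant frequency, and its windows at lag $\tau$ over $T$ are the five embedded points.

Let $g=g_0$ and $h=g_\eta$ with $\eta=0.01$.
The summands have disjoint supports, so $\norm{g-h}_\infty=\eta/\sqrt{M+1}$, while $\score(h|f)-\score(g|f)=2\eta/\sqrt3$.
This is equality in Theorem \ref{thm:series}.
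Since $f$ vanishes on $[0,\infty)$, we also have $\score(f|g)=\score(f|h)=0$ and $F=0$, which gives equality in \eqref{eq:ours}.
\end{proof}

\begin{remark}[Radius and Diameter]
If the filtration is indexed by diameter, every score doubles, and so do our bounds.
In the example the bi-conditional score then changes by $\frac{2}{\sqrt3}\sqrt{M+1}\,\norm{g-h}_\infty$, which exceeds the right side of \eqref{eq:KT}.
The radius convention adopted in \cite{KT} is thus necessary for the constant stated there.
\end{remark}

\section{Discussion and Future Work}\label{sec:discussion}

The bi-conditional score is stable because a chain that fills a cycle for one embedding fills the same cycle, slightly later, for any nearby embedding.
No bar has to be identified or matched.
The proofs in Section \ref{sec:results} never use the degree of the cycle, so they also cover the higher-degree scores suggested in \cite{KT}.

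Our results concern the score of Definition \ref{def:score}.
We have not treated changes in the embedding dimension \cite[Theorem 16]{KT}, or the rounding of the lag and the normalization of the cloud in the algorithm of \cite{KT}.
Also, like the original bound, \eqref{eq:ours} takes the change in frequency as an input.
A bound in terms of the series alone would call for a further hypothesis, such as a gap between the two highest spectral peaks.

\end{document}
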